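# Memoryless potential functions for the interacting particle system method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interacting particle system (IPS) method estimates a small probability $p$ by selecting trajectories according to potential functions. The potentials that minimize its asymptotic variance are known, and they depend on the current state and on the previous one. We ask what is lost when the previous state is dropped. Consider a light-tailed random walk with a threshold proportional to time, and optimize over all measurable, time-dependent functions of the current state. We prove that the number of particles needed for a fixed relative accuracy is $\exp(\Theta(\sqrt{\log(1/p)}))$, whereas $O(\log^2(1/p))$ particles suffice with one step of memory. The lower bound follows from a non-asymptotic theorem for Markov chains. This theorem also covers the Ornstein–Uhlenbeck process, and it shows that one step of memory is no longer enough for an integrated random walk. For the Gaussian random walk we also prove that every memoryless choice has asymptotic variance at least $p^{7/4+o(1)}$.

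**Keywords.** Rare event simulation; interacting particle system; potential functions; lower bounds; maximal correlation.

**MSC 2020.** 65C05, 65C35, 60F10, 60J22.

## 1 Introduction

Importance sampling makes a rare event frequent by changing the dynamics of the system. When the dynamics cannot be changed, the interacting particle system (IPS) method [7, 8] is an alternative. It runs $N$ copies of the original system and resamples them at regular times. The resampling is driven by potential functions, and the efficiency of the method depends on their choice.

Let $(Z_k)_{0\le k\le n}$ be a Markov chain with kernels $Q_k$ and a deterministic initial state, and write $\mathbf Z_k=(Z_0,\dots,Z_k)$. We want to estimate $p=\mathbb E[h(\mathbf Z_n)]$, where $h$ is the indicator function of a rare event. A potential $G_k$ may be any positive function of the trajectory $\mathbf z_k$. We call the potentials *memoryless* if
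$$G_k(\mathbf z_k)=G_k(z_k)\qquad\text{for all }k .$$
This is the basic form of a Feynman–Kac model. It is also the only available form when the selection must act on a snapshot of the population.

Del Moral and Garnier [8] compared the memoryless family $e^{\alpha z_k}$ with the family $e^{\alpha(z_k-z_{k-1})}$ on a Gaussian random walk, and found the second one better. Selection on increments can be logarithmically efficient, in the sense that the variance is $p^{2+o(1)}$ [3, 6]. Time-dependent versions were developed in [13]. Chraibi, Dutfoy, Galtier and Garnier [5] then found the potentials that minimize the asymptotic variance. When $h$ depends only on $Z_n$, these are functions of $k$, $z_{k-1}$ and $z_k$, so a longer memory brings nothing. In their simulation of the random walk, the best potential $e^{\alpha z_k}$ has a variance 17 times that of the best potential $e^{\alpha(z_k-z_{k-1})}$.

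These results leave open whether $z_{k-1}$ is needed at all. The comparisons involve a one-parameter family, while a general memoryless potential may depend on time, confine the particles to a tube, or oscillate on fine scales. The lower bounds we know of address other restrictions, such as the choice of levels in splitting [11] or the absence of look-ahead [12].

In this paper we optimize over all memoryless potentials. For a random walk with a threshold proportional to $n$, we show that the estimator $\hat p$ always satisfies
$$\mathbb E\sqrt{\hat p/p}\;\le\;C\,p^{\,c/\log^2N}.$$
So $\hat p$, although unbiased, is typically far below $p$ unless $\log N$ is at least of order $\sqrt{\log(1/p)}$. This order is attained by potentials that confine the particles to a tube. We also treat the criterion of [5]: for the Gaussian random walk, no memoryless choice has a logarithmically efficient asymptotic variance. As in importance sampling [4], the sample sizes given by the two criteria are very different.

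The scale $1/\log^2N$ is that of the Brunet–Derrida correction [2]. Bérard and Gouéré [1] proved this correction for the speed of a system that keeps its $N$ rightmost particles, by comparing it with a killed branching random walk. Our tube is suggested by that theory. The bound for arbitrary potentials needs a different argument, because the selection is not monotone and the particles carry unequal weights. We combine a Fourier estimate for additive functionals with the classical device of fractional moments.

Section 2 describes the algorithm. Section 3 proves the general theorem on memoryless potentials. Section 4 treats three examples, and Section 5 discusses the results.

We write $c,C$ for positive constants that may change from line to line, and $x\asymp y$ if $cy\le x\le Cy$. The letter $i$ is the imaginary unit, and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$ for complex $X$.

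## 2 The IPS method

### 2.1 The algorithm and its estimator

We use the algorithm of [5], with multinomial resampling. At time $k$ there are $N$ trajectories $\mathbf Z_k^j$ with weights $W_k^j$. Initially $\mathbf Z_0^j=Z_0$ and $W_0^j=1/N$. Let $\eta_k^N(G_k)=N^{-1}\sum_jG_k(\mathbf Z_k^j)$. The particles of generation $k+1$ are produced independently, as follows.

1. A parent $q$ is drawn with probability proportional to $G_k(\mathbf Z_k^q)$.
2. Its trajectory is extended with the kernel $Q_{k+1}$.
3. The new particle receives the weight $W_k^q\,\eta_k^N(G_k)/G_k(\mathbf Z_k^q)$.

The estimator is $\hat p=\sum_jW_n^j\,h(\mathbf Z_n^j)$. Let $\mathcal F_k$ be the history of the system up to time $k$. Then
$$\mathbb E\big[W_{k+1}^jf(\mathbf Z_{k+1}^j)\mid\mathcal F_k\big]=\frac1N\sum_qW_k^q\,\mathbb E\big[f(\mathbf Z_{k+1})\mid\mathbf Z_k=\mathbf Z_k^q\big],\tag{1}$$
so $\hat p$ is unbiased. Its asymptotic variance is [5, 7, 8]
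$$\sigma^2_G=\sum_{k=1}^n\Big\{\mathbb E\Big[\prod_{t<k}G_t(\mathbf Z_t)\Big]\,\mathbb E\Big[\mathbb E[h(\mathbf Z_n)\mid\mathbf Z_k]^2\prod_{t<k}G_t(\mathbf Z_t)^{-1}\Big]-p^2\Big\}.\tag{2}$$
We take (2) as a definition, with the value $+\infty$ allowed. Each summand is nonnegative by the Cauchy–Schwarz inequality.

Potentials are positive unless stated otherwise. If they may vanish, we call a particle *alive* at time $k$ when its potential is positive; all particles are alive at time $n$. The sum in (1) is then restricted to live particles. If none is alive, all later weights are set to zero.

Vanishing potentials can be replaced by $\max(G_k,\gamma)$. Fix $n$ and $N$ and let $\gamma\to0$. As long as some particle is alive, the selection probabilities and the weights of the children of live particles converge. The two algorithms can therefore be coupled so that the new estimator $\hat p_\gamma$ satisfies
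$$(\hat p-\hat p_\gamma)_+\longrightarrow0\quad\text{in probability.}\tag{3}$$
In particular, any upper bound on $\mathbb E\sqrt{\hat p}$ for positive memoryless potentials extends to nonnegative ones.

### 2.2 A twisted chain and the masses of the particles

Let $\phi_0=1$ and let $\phi_1,\dots,\phi_n$ be positive functions of the state, with $Q_k\phi_k<\infty$. Set
$$R_k=\frac{\phi_k(Z_k)}{Q_k\phi_k(Z_{k-1})},\qquad L_k=R_1\cdots R_k,\qquad d\tilde{\mathbb P}=L_n\,d\mathbb P .$$
Under $\tilde{\mathbb P}$ the process is still Markov, and we write $\tilde{\mathbb P}_{r,z}$ for this chain started from $z$ at time $r$. In the examples $\tilde{\mathbb P}$ is the exponential change of measure that makes the rare event typical. It is used only in the analysis.

The *mass* of a particle and the total mass are
$$S_k^j=W_k^j\,L_k(\mathbf Z_k^j),\qquad\Gamma_k=\sum_jS_k^j .$$
Given $\mathcal F_k$, the pairs $(S_{k+1}^j,\mathbf Z_{k+1}^j)$ are i.i.d., and (1) becomes
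$$\mathbb E\big[S_{k+1}^jf(\mathbf Z_{k+1}^j)\mid\mathcal F_k\big]=\frac1N\sum_{q\text{ alive}}S_k^q\,\tilde{\mathbb E}\big[f(\mathbf Z_{k+1})\mid\mathbf Z_k=\mathbf Z_k^q\big].\tag{4}$$
For positive potentials $(\Gamma_k)$ is thus a martingale with mean one. It controls the estimator through the implication
$$\mathbb E[h(\mathbf Z_n)\mid\mathbf Z_m]\le B\,p\,L_m\quad\Longrightarrow\quad\mathbb E\sqrt{\hat p/p}\le\sqrt B\;\mathbb E\sqrt{\Gamma_m}.\tag{5}$$
Indeed, (1) gives $\mathbb E[\hat p\mid\mathcal F_m]\le Bp\,\Gamma_m$, and Jensen's inequality applies.

We also need a standard second-moment estimate. Let $\bar\Gamma_k$ be the total mass of the live particles.

**Lemma 1.** *Let the potentials be nonnegative, and suppose that $\sum_j\mathbb E[(S_{k+1}^j)^2\mid\mathcal F_k]\le\epsilon\,\bar\Gamma_k^2$ for all $k$. Then, for any function $0\le F\le1$,*
$$\operatorname{Var}\Big(\sum_jS_{r+T}^jF(Z_{r+T}^j)\,\Big|\,\mathcal F_r\Big)\le\big((1+\epsilon)^T-1\big)\bar\Gamma_r^2 .$$

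*Proof.* By (4), the conditional expectation of the sum given $\mathcal F_t$ has the form $\sum_jS_t^jF_t(\mathbf Z_t^j)$ with $0\le F_t\le1$. Its terms are independent given $\mathcal F_{t-1}$, so its conditional variance is at most $\epsilon\bar\Gamma_{t-1}^2$. In the same way $\mathbb E[\bar\Gamma_t^2\mid\mathcal F_{t-1}]\le(1+\epsilon)\bar\Gamma_{t-1}^2$. Summing over $t$ gives the result. ∎

For example, take $G_0=1$ and $G_k=R_k$, which uses one step of memory. By induction,
$$S_{k+1}^j=\Gamma_k\,R_{k+1}(\mathbf Z_{k+1}^j)/N.\tag{6}$$
If the conditional second moments of the $R_k$ are bounded, Lemma 1 holds with $\epsilon=C/N$.

## 3 The memoryless potential functions

Fix $m\le n$. For each $l\le m$ choose a function $H_l$ of $Z_l$, and put
$$\mathcal V_l(X)=\tilde{\mathbb E}_{r,z}\big[\operatorname{Var}(X\mid H_l)\big].$$
In most applications $H_l$ is constant and $\mathcal V_l$ is the variance. We assume that there are $K\ge1$ and $0<s\le K$ such that the following conditions hold under $\tilde{\mathbb P}_{r,z}$, for all $z$ and all $0\le r<l\le m$, with $k=l-r$.

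**(A)** For every bounded $f$,
$$\mathcal V_l\big(\tilde{\mathbb E}_{r,z}[f(Z_{l-1})\mid Z_l]\big)\le Kk\;\tilde{\mathbb E}_{r,z}\big[\operatorname{Var}(f(Z_{l-1})\mid Z_l)\big].$$

**(B)** For every real $\lambda$ with $\lambda^2s^2k\le1$,
$$\mathcal V_l\big(\phi_l(Z_l)^{i\lambda}\big)\ge\lambda^2s^2k/K .$$

Condition (A) is a Poincaré inequality with the scaling of a diffusion. Condition (B) says that $\log\phi$ fluctuates by at least about $s\sqrt k$ in $k$ steps. Neither condition involves the potentials.

**Theorem 2.** *Assume (A) and (B). There is $c>0$, depending only on $K$, such that for all $N\ge2$ and all memoryless potentials*
$$\mathbb E\sqrt{\Gamma_m}\le2\exp\Big(-\frac{c\,s^2m}{\log^2N}\Big).$$

The strategy of the proof is as follows. Up to a term common to all particles, $\log S_l^j$ equals $D_l(\mathbf Z_l^j)$, where
$$D_l=\log\phi_l(Z_l)-\sum_{t<l}f_t(Z_t),\qquad f_t=\log\frac{G_t\,Q_{t+1}\phi_{t+1}}{\phi_t}.\tag{7}$$
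This is the only place where the absence of memory is used. Among $N$ particles, most of the mass lies in a range of values of $D_l$ of width about $\log N$. Lemma 3 shows that under $\tilde{\mathbb P}$ no choice of the $f_t$ prevents $D_l$ from spreading over a range $s\sqrt T$ in $T$ steps. If $s\sqrt T\gg\log N$, these two facts force a large sampling noise. Lemma 4 shows that such noise decreases $\mathbb E\sqrt\Gamma$.

**Lemma 3.** *Let $T\ge1$, $r+T\le m$, $\lambda=1/(s\sqrt T)$ and $\delta=1/(48K^2)$. For arbitrary real measurable functions $f_t$, set*
$$F_k=\sum_{t=r}^{r+k-1}f_t(Z_t),\qquad\chi_k(z)=\tilde{\mathbb E}_{r,z}\big[\phi_{r+k}(Z_{r+k})^{i\lambda}e^{-i\lambda F_k}\big].$$
*Then $\frac1T\sum_{k=1}^T|\chi_k(z)|^2\le1-\delta$ for every $z$.*

*Proof.* We work in $L^2(\tilde{\mathbb P}_{r,z})$. Let
$$u_k=\phi_{r+k}(Z_{r+k})^{i\lambda},\qquad\psi_k=\tilde{\mathbb E}_{r,z}[e^{i\lambda F_k}\mid Z_{r+k}],\qquad e_k=1-|\chi_k|^2 .$$
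Then $\psi_0=1$ and $\chi_k=\tilde{\mathbb E}_{r,z}[u_k\bar\psi_k]$, so $|\chi_k|\le\|\psi_k\|\le1$. Hence
$$\|u_k-\chi_k\psi_k\|^2=1-2|\chi_k|^2+|\chi_k|^2\|\psi_k\|^2\le e_k .$$
Since $\mathcal V_{r+k}^{1/2}$ is a seminorm bounded by the $L^2$ norm, (B) gives
$$\frac k{KT}\le\mathcal V_{r+k}(u_k)\le2e_k+2\mathcal V_{r+k}(\psi_k).$$
By the Markov property, $\psi_k$ is the conditional expectation given $Z_{r+k}$ of $\psi_{k-1}e^{i\lambda f_{r+k-1}(Z_{r+k-1})}$. This variable is a function of $Z_{r+k-1}$ with the same norm as $\psi_{k-1}$. So (A) gives
$$\mathcal V_{r+k}(\psi_k)\le KT\big(\|\psi_{k-1}\|^2-\|\psi_k\|^2\big).$$
Let $\bar e=T^{-1}\sum_{k=1}^Te_k$, and choose an integer $t\in[T/2,T]$ with $e_t\le2\bar e$. We sum over $k\le t$ and use $1-\|\psi_t\|^2\le e_t$. This yields
$$\frac T{8K}\le2T\bar e+2KTe_t\le6KT\bar e ,$$
that is, $\bar e\ge\delta$. ∎

In the next lemma we write $\omega(x)=\min(|x|^2,|x|)$, and $\Phi(x,u)=|u|^2x^{-3/2}$ for $x>0$ and $u\in\mathbb C$. The lemma assumes no second moments.

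**Lemma 4.** *Let $(X_j,U_j)_{j\le N}$ be i.i.d., with $X_j>0$, $|U_j|\le X_j$ and $\mathbb EX_j=1/N$. Set $X=\sum_jX_j$, $U=\sum_jU_j$ and $\ell=1-\mathbb E\sqrt X$. There is an absolute constant $C$ such that:*

*(a) $N\,\mathbb E\,\omega(X_1-1/N)\le36\,\ell$;*

*(b) $\mathbb E\big[\sqrt X\,\sum_j(X_j/X-1/N)^2\big]\le C\ell$;*

*(c) $\mathbb E\,\Phi(X,U)\le|\mathbb EU|^2+C(\ell+1/N)$.*

*Proof.* We use the elementary inequalities
$$\tfrac13\omega(x)\le e^{-x}-1+x\le\omega(x)\quad(x\ge-1),\qquad(\sqrt y-1)^2\le\omega(y-1)\le6(\sqrt y-1)^2\quad(y\ge0).\tag{8}$$
Since $\mathbb E(\sqrt X-1)^2=2\ell$, we have $\mathbb E\,\omega(X-1)\le12\ell$.

(a) Let $A=N\mathbb E\,\omega(X_1-1/N)$. By (8) and independence,
$$1+12\ell\ge\mathbb Ee^{1-X}=\big(\mathbb Ee^{1/N-X_1}\big)^N\ge\Big(1+\frac A{3N}\Big)^N\ge1+\frac A3 .$$

(b) On $\{X<1/2\}$ the integrand is at most $1\le4\omega(X-1)$. On $\{X\ge1/2\}$ it is at most $X^{-3/2}\sum_jx_j^2$, where $x_j=X_j-1/N$. If $|x_j|\le1$, then $X^{-3/2}x_j^2\le3x_j^2$. Otherwise $1<x_j\le X$, and $X^{-3/2}x_j^2\le x_j$. The integrand is therefore at most $3\sum_j\omega(x_j)$ on this event, and (a) applies.

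(c) Let $\Delta=(X-1,U-\mathbb EU)$. We have
$$\Phi(X,U)\le\Phi(1,\mathbb EU)+\nabla\Phi(1,\mathbb EU)\cdot\Delta+C\omega(\Delta).$$
For $|\Delta|\le1/2$ this is Taylor's formula. For $|\Delta|>1/2$ it holds because the gradient is bounded and $\Phi(X,U)\le\sqrt X\le1+|\Delta|$. The linear term has mean zero.

Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ and $\Delta''$ are the centered sums of the vectors $(X_j,U_j)\mathbf 1_{X_j\le1}$ and $(X_j,U_j)\mathbf 1_{X_j>1}$. Then
$$\mathbb E\,\omega(\Delta)\le4\mathbb E|\Delta'|^2+2\mathbb E|\Delta''|\le8N\,\mathbb E\,\omega(X_1)\le32\,(A+1/N),$$
where the last step uses $\omega(x+y)\le4\omega(x)+4\omega(y)$. We conclude with (a). ∎

*Proof of Theorem 2.* Constants in this proof depend only on $K$.

*Step 1: an inequality for one block of time.* Let $r+T\le m$ and $\lambda=1/(s\sqrt T)$. We condition on $\mathcal F_r$ and divide all masses by $\Gamma_r$, so that $\Gamma_r=1$. Set
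$$\ell_k=\mathbb E\big[\sqrt{\Gamma_{r+k-1}}-\sqrt{\Gamma_{r+k}}\big]\ge0,\qquad\ell=\sum_{k=1}^T\ell_k=1-\mathbb E\sqrt{\Gamma_{r+T}} .$$
Fix $1\le k\le T$ and $l=r+k$. By (4),
$$M_t=\sum_jS_t^j\,\tilde{\mathbb E}\big[e^{i\lambda D_l}\mid\mathbf Z_t=\mathbf Z_t^j\big],\qquad r\le t\le l,$$
is a martingale. Given $\mathcal F_{t-1}$, we apply Lemma 4(c) to the terms of $\Gamma_t$ and $M_t$ divided by $\Gamma_{t-1}$. The function $\Phi$ is homogeneous of degree $1/2$, and $\mathbb E\sqrt{\Gamma_{t-1}}\le1$. Summing over $t$, and using (7) to evaluate $M_r$, we get
$$\mathbb E\,\Phi(\Gamma_l,M_l)\le|M_r|^2+C\Big(\ell+\frac TN\Big)\le\sum_jS_r^j\,|\chi_k(Z_r^j)|^2+C\Big(\ell+\frac TN\Big).\tag{9}$$

We now bound the left side from below. Let $\pi_j=S_l^j/\Gamma_l$. The difference $D_l(\mathbf Z_l^j)-\log(N\pi_j)$ does not depend on $j$. Since $1-|\mathbb Ee^{iY}|^2\le\mathbb EY^2$ for any real random variable $Y$,
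$$\Phi(\Gamma_l,M_l)=\sqrt{\Gamma_l}\,\Big|\sum_j\pi_j(N\pi_j)^{i\lambda}\Big|^2\ge\sqrt{\Gamma_l}\,\Big(1-\lambda^2\sum_j\pi_j\log^2(N\pi_j)\Big).$$
We have $x\log^2x\le(x-1)^2$ for all $x>0$. The last sum is therefore at most $N\sum_j(\pi_j-1/N)^2$. Separating the terms with $N\pi_j<1$, we see that it is also at most $1+\log^2N\le4\log^2N$. With Lemma 4(b) this gives
$$\mathbb E\,\Phi(\Gamma_l,M_l)\ge1-\ell-\lambda^2\min\big(4\log^2N,\;CN\ell_k\big).\tag{10}$$
We combine (9) and (10), average over $k$, and apply Lemma 3. For an absolute constant $C_0$,
$$\delta\le C_0\Big(\ell+\frac TN\Big)+\frac1{s^2T}\min\Big(4\log^2N,\;\frac{C_0N\ell}T\Big).\tag{11}$$

*Step 2: the length of the blocks.* Let
$$T_1=\Big\lceil\frac{12\log^2N}{\delta s^2}\Big\rceil,\qquad T_2=\Big\lfloor\frac{\delta N}{3C_0}\Big\rfloor,\qquad T=\max\big(1,\min(T_1,T_2)\big).$$
Since $s\le K$, we have $s^2T\le s^2T_1\le C\log^2N$. We claim that
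$$\ell\ge c\,s^2T/\log^2N.\tag{12}$$

If $T_1\le T_2$, then (11) gives $\ell\ge\delta/(3C_0)$, which implies (12).

If $1\le T_2<T_1$, then $N\le CT$. Now (11) gives $2\delta/3\le C\ell\,(1+1/(s^2T))$, which again implies (12).

If $T_2=0$, then $N\le C$ and $T=1$, and we argue directly. By Lemma 4(a) and (8),
$$\ell\ge c\,\mathbb E\,\omega(NS_{r+1}^1-1)\ge c\Big(1-\mathbb E\sqrt{NS_{r+1}^1}\Big).$$
The variable $NS_{r+1}^1$ is the product of $R=R_{r+1}$ and a variable of mean one that depends only on the parent. Hence $\mathbb E\sqrt{NS_{r+1}^1}\le\sup_z\mathbb E[\sqrt R\mid Z_r=z]$. Moreover,
$$2-2\,\mathbb E[\sqrt R\mid Z_r=z]=\tilde{\mathbb E}_{r,z}(1-R^{-1/2})^2\ge c\,\tilde{\mathbb E}_{r,z}\min(\log^2R,1)\ge cs^2\,\tilde{\mathbb E}_{r,z}|R^{i/s}-1|^2\ge cs^2 .$$
The last inequality follows from (B) with $k=1$ and $\lambda=1/s$. This proves (12) in all cases.

*Step 3: iteration.* Let $\kappa=cs^2/\log^2N$, with $c$ so small that (12) holds and $\kappa T\le1/2$. We have shown that $\mathbb E[\sqrt{\Gamma_{r+T}}\mid\mathcal F_r]\le e^{-\kappa T}\sqrt{\Gamma_r}$ whenever $r+T\le m$. Since $\sqrt{\Gamma_k}$ is a supermartingale,
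$$\mathbb E\sqrt{\Gamma_m}\le e^{-\kappa T\lfloor m/T\rfloor}\le2e^{-\kappa m}.\qquad∎$$

## 4 Illustrations

Section 4.1 determines the number of particles needed for a random walk. Section 4.2 studies the asymptotic variance in the Gaussian case. Section 4.3 treats the Ornstein–Uhlenbeck process and integrated random walks.

### 4.1 First example

Let $Z_k=\varepsilon_1+\dots+\varepsilon_k$, with i.i.d., centered, nondegenerate increments. We assume that $\Lambda(\theta)=\log\mathbb Ee^{\theta\varepsilon_1}$ is finite in a neighborhood of $[0,2\theta_0]$, for some $\theta_0>0$. We estimate
$$p=\mathbb P(Z_n\ge a),\qquad a=vn,\quad v=\Lambda'(\theta),\quad0<\theta\le\theta_0 .$$
Small values of $v$ are allowed. They cover, for instance, Brownian motion with a given threshold and arbitrarily frequent selections.

**Theorem 5.** *(i) There are $c,C$, depending only on $\theta_0$ and the law of $\varepsilon_1$, such that for all $n\ge1$, all $N\ge2$ and all memoryless potentials*
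$$\mathbb E\sqrt{\hat p/p}\le C\exp\Big(-\frac{c\,a^2}{n\log^2N}\Big).$$

*In the next two statements $v$ is fixed, the constants may depend on $v$, and $n$ is large enough.*

*(ii) For each $N\ge n^2$ there are positive memoryless potentials such that*
$$\mathbb P\big(\hat p\ge c\,p\,e^{-Cn/\log^2N}\big)\ge1-CN^{-1/4}\qquad\text{and}\qquad\mathbb E\,|\hat p/p-1|\le\frac{Cn}{\log^2N}.$$

*(iii) For $N\ge n$, the potentials $G_0=1$, $G_k=e^{\theta(z_k-z_{k-1})}$ give $\operatorname{Var}(\hat p/p)\le Cn^2/N$.*

Part (iii) is a simple form of the known efficiency of increments [3, 8]. We include it for comparison.

*Proof.* Take $\phi_k(z)=e^{\theta z}$. Under $\tilde{\mathbb P}$, the process $\xi_k=Z_k-vk$ is a centered random walk. Uniformly in $\theta\le\theta_0$, its increments have bounded third absolute moments and variances bounded below. With $I=\theta v-\Lambda(\theta)$ and $g(x)=e^{-\theta x}\mathbf 1_{x\ge0}$,
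$$h(\mathbf Z_n)=e^{-nI}L_n\,g(\xi_n).\tag{13}$$

We need two consequences of the Berry–Esseen theorem. First, an interval of length $1/\theta$ has probability at most $C/(\theta\sqrt k)$ under the law of $\xi_k$. Second, if $|x|\le\sqrt k$ and $B/\theta\le\sqrt k$, then $\tilde{\mathbb P}(0\le x+\xi_k\le B/\theta)\ge(cB/\theta-C)/\sqrt k$. We sum the first bound over consecutive intervals, and we take $B$ to be a large constant in the second. This gives
$$\tilde{\mathbb E}g(x+\xi_k)\le\frac C{\theta\sqrt k}\ \text{ for all }x,\qquad\tilde{\mathbb E}g(x+\xi_k)\ge\frac c{\theta\sqrt k}\ \text{ if }|x|\le\sqrt k\text{ and }\theta\sqrt k\ge C.\tag{14}$$
In particular $p\asymp e^{-nI}/(\theta\sqrt n)$ when $\theta\sqrt n$ is large.

*Proof of (i).* We have $\theta^2n\asymp a^2/n$. Since $\mathbb E\sqrt{\hat p/p}\le1$, we may assume that $\theta\sqrt n$ is large. By (13) and (14), the hypothesis of (5) holds with $m=\lfloor n/2\rfloor$ and $B=C$. It remains to check (A) and (B), which we do with constant $H_l$.

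Dembo, Kagan and Shepp [9] proved that, for nondegenerate i.i.d. increments with finite variance, the maximal correlation of the partial sums of orders $k'\le k$ is $\sqrt{k'/k}$. Thus
$$\operatorname{Var}\tilde{\mathbb E}[f(\xi_{k-1})\mid\xi_k]\le\frac{k-1}k\operatorname{Var}f(\xi_{k-1}).$$
By the decomposition of the variance, (A) holds with $k-1$ in place of $Kk$.

The moment bounds give $u_0>0$ such that $|\tilde{\mathbb E}e^{iu\varepsilon_1}|^2\le e^{-cu^2}$ for $|u|\le u_0$. Take $s=\theta/u_0$. If $\lambda^2s^2k\le1$, then
$$\operatorname{Var}e^{i\lambda\theta\xi_k}\ge1-e^{-c\lambda^2\theta^2k}\ge c\lambda^2s^2k .$$
This is (B), and Theorem 2 gives (i).

*Proof of (iii).* These potentials are proportional to $R_k$. By (6), (13) and Lemma 1, $\operatorname{Var}\hat p\le e^{-2nI}(e^{Cn/N}-1)$. Also $e^{-2nI}\le Cnp^2$.

*Proof of (ii).* We first estimate the effect of a tube. Let $|x|\le\sqrt k\le w/4$, and let $\mathcal E$ be the event that $|x+\xi_t|>w$ for some $t\le k$. We claim that
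$$\tilde{\mathbb P}(\mathcal E)\le\frac{Ck}{w^2},\qquad\tilde{\mathbb E}\big[g(x+\xi_k);\mathcal E\big]\le\frac{Ck}{w^2}\cdot\frac1{\sqrt k}.\tag{15}$$
The first bound is Kolmogorov's inequality. In the second, the event $x+\xi_k>w/4$ contributes at most $e^{-\theta w/4}\le C/w^2$. If $0\le x+\xi_k\le w/4$ and $\mathcal E$ occurs, then
$$\max_{t\le k/2}|\xi_t|>w/2\qquad\text{or}\qquad\max_{k/2<t\le k}|\xi_k-\xi_t|>w/2 .$$
Each of these events has probability at most $Ck/w^2$ and involves at most $k/2$ increments. Integrating over the other increments with (14) proves (15).

Let $w=\log N/(16\theta)$ and $T_0=\lfloor\zeta w^2\rfloor$, where $\zeta\le1/32$ is a small constant. If $n\le2T_0$, we regard $[0,n]$ as a single block. Otherwise we divide it into blocks with lengths between $T_0$ and $2T_0$. The number of blocks is $J\le1+Cn/\log^2N$. Define
$$G_k(z)=\begin{cases}\mathbf 1_{|z-vk|\le\sqrt{T_0}}&\text{if }k\text{ separates two blocks},\\ \mathbf 1_{|z-vk|\le w}&\text{otherwise.}\end{cases}$$

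All particles of a generation have the same weight. So the masses of the live particles differ by a factor of at most $e^{2\theta w}=N^{1/8}$, and
$$S_{k+1}^j\le N^{1/8}\,\bar\Gamma_k\,R_{k+1}(\mathbf Z^j_{k+1})/N .$$
Hence Lemma 1 holds with $\epsilon=CN^{-3/4}$.

Consider a block $[r,r+T]$, and take $\zeta$ small enough. If the block is not the last one, then (4), (15) and the Berry–Esseen theorem give $\mathbb E[\bar\Gamma_{r+T}\mid\mathcal F_r]\ge c\bar\Gamma_r$. For the last block, (14) and (15) give
$$\mathbb E\Big[\sum_jS_n^j\,g(Z_n^j-vn)\,\Big|\,\mathcal F_r\Big]\ge c\,\bar\Gamma_r/\sqrt T .$$
By Lemma 1 and Chebyshev's inequality, these variables fall below half of the stated bounds with probabilities at most $CT\epsilon$ and $CT^2\epsilon$ respectively. The total failure probability is at most $C(n+\log^4N)N^{-3/4}\le CN^{-1/4}$. Outside this event $\hat p\ge c^Je^{-nI}/\sqrt n$, which gives the first inequality of (ii).

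If $n\le2T_0$, then (15) gives $\mathbb E\hat p\ge p\,(1-Cn/w^2)$, and Lemma 1 gives $\operatorname{Var}(\hat p/p)\le Cn^2N^{-3/4}$. Therefore
$$\mathbb E(1-\hat p/p)_+\le Cn/\log^2N .$$
If $n>2T_0$, this bound is trivial.

Finally, replace $G_k$ by $\max(G_k,\gamma)$ with $\gamma$ small. By (3), both estimates persist with other constants. The estimator is now unbiased, so $\mathbb E|\hat p/p-1|=2\,\mathbb E(1-\hat p/p)_+$. ∎

**Corollary 6.** *Fix $v$ and $\epsilon\in(0,1)$. Let $N^*$ be the smallest $N\ge2$ for which some memoryless potentials give $\mathbb P(|\hat p/p-1|\le\epsilon)\ge1-\epsilon$. As $n\to\infty$,*
$$\log N^*\asymp\sqrt{\log(1/p)}.$$
*With one step of memory, $O(\log^2(1/p))$ particles achieve the same accuracy.*

*Proof.* We have $\log(1/p)\sim nI$. The stated accuracy implies $\mathbb E\sqrt{\hat p/p}\ge(1-\epsilon)^{3/2}$, so (i) gives $\log N^*\ge c\sqrt n$. Part (ii) with $N=\lceil e^{C\sqrt n}\rceil$ and Markov's inequality give the reverse bound. The last assertion follows from (iii). ∎

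Repeating the algorithm does not restore a polynomial cost in $n$. Let $\bar p$ be the average of $J$ runs with $N$ particles each, possibly with different memoryless potentials. By subadditivity of the square root,
$$\mathbb E\sqrt{\bar p/p}\le C\sqrt J\,e^{-cn/\log^2N}.$$
A fixed accuracy therefore requires $JN\ge\exp(cn^{1/3})$ for large $n$.

### 4.2 Second example

We now take standard Gaussian increments, as in the first example of [5], and we consider the asymptotic variance (2). Let $b=a/\sqrt n\ge1$, so that $p\asymp b^{-1}e^{-b^2/2}$. No relation between $b$ and $n$ is assumed.

**Theorem 7.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and all memoryless potentials,*
$$\sigma_G^2+p^2\ge c\,b^{-2}e^{-7b^2/8}.$$
*Hence $\sigma_G^2\ge p^{7/4+o(1)}$ as $p\to0$, uniformly in $n$ and in the potentials.*

*Proof.* We bound the two expectations in each term of (2) from below by two changes of measure. They are chosen so that the potentials cancel after averaging over time.

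Assume that $\sigma_G^2<\infty$. Write $Z_k=\sqrt n\,B_{k/n}$, where $B$ is a Brownian motion. Let $\Psi$ be the standard Gaussian tail function. For $0\le t<1$ set
$$w_t=\prod_{k\le nt}G_k(Z_k),\qquad h_t=\Psi\Big(\frac{b-B_t}{\sqrt{1-t}}\Big).$$
Keeping only the term $k=\lfloor nt\rfloor+1$ in (2), and using Jensen's inequality, we have
$$\sigma_G^2+p^2\ge\mathbb E[w_t]\;\mathbb E[h_t^2/w_t].\tag{16}$$

Let $\beta$ be a standard Brownian bridge on $[0,1]$. Let $\mu_t^\pm$ be the law of $(\beta_u+b\varphi_t^\pm(u))_{u\le t}$, where
$$\varphi_t^\pm(u)=u-\tfrac14u(1-u)\pm\tfrac34u(1+u-2t).$$
By the Cameron–Martin formula, the relative entropy of $\mu_t^\pm$ with respect to Wiener measure on $[0,t]$ is
$$\mathcal K_t^\pm=-\tfrac12\big(t+\log(1-t)\big)+\frac{b^2}2\int_0^t\dot\varphi_t^\pm(u)^2\,du .$$
The entropy inequality states that $\log\mathbb EX\ge\mu_t^\pm(\log X)-\mathcal K_t^\pm$ for a positive functional $X$ of the path on $[0,t]$. Applied to (16), it gives
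$$\log(\sigma_G^2+p^2)\ge\mu_t^-(\log w_t)-\mu_t^+(\log w_t)+2\mu_t^+(\log h_t)-\mathcal K_t^+-\mathcal K_t^-.\tag{17}$$

The terms containing $w_t$ are finite and bounded in $t$. To see this, let $u=k/n\le t$ and note that
$$|\log w_u|\le\log(1+w_u)+\log(1+h_u^2/w_u)-2\log h_u .$$
The first two terms are controlled by (16) and the entropy inequality on $[0,u]$. The third grows at most quadratically in $B_u$.

We now integrate (17) over $t\in(0,1)$. The potential $G_k$ appears for $t\ge u=k/n$, and its contribution depends on $t$ only through $\varphi_t^\pm(u)$. The reflection $t\mapsto1+u-t$ of the interval $(u,1)$ exchanges $\varphi_t^+(u)$ and $\varphi_t^-(u)$. Therefore
$$\int_0^1\big[\mu_t^-(\log w_t)-\mu_t^+(\log w_t)\big]dt=0 .$$

The entropy terms give
$$\int_0^1(\mathcal K_t^++\mathcal K_t^-)\,dt=\frac12+b^2\int_0^1(1-u)\Big[\Big(\frac34+\frac u2\Big)^2+\frac9{16}(1-2u)^2\Big]du=\frac12+\frac{25}{48}b^2 .$$

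Under $\mu_t^+$, the argument of $\Psi$ in $h_t$ has second moment $b^2(1-t)(1-t/2)^2+t$. Since $\Psi(x)\ge ce^{-x^2/2}/(1+|x|)$,
$$\int_0^12\mu_t^+(\log h_t)\,dt\ge-\frac{17}{48}b^2-2\log b-C .$$
The result follows because $25/48+17/48=7/8$. ∎

For comparison we recall the performance of the two families studied in [8]. For both, $\prod_{t<k}G_t=\exp(\sum_{x=0}^{k-1}u_x\varepsilon_{k-x})$ with deterministic coefficients $u_x$. The bound $h\le e^{\nu(Z_n-a)}$, with $\nu>0$, shows that the $k$-th term of (2) is at most
$$\exp\Big(\sum_{x=0}^{k-1}(\nu-u_x)^2+n\nu^2-2\nu a\Big).$$

- For $G_k=e^{\alpha z_k}$ we have $u_x=\alpha x$. With $\alpha=3\nu/(2n)$ the sum is at most $\nu^2(n+3)/4$. Optimizing $\nu$ gives $\sigma_G^2\le n\,e^{-4a^2/(5n+3)}$.
- For $G_k=e^{\alpha(z_k-z_{k-1})}$ we have $u_0=0$ and $u_x=\alpha$ for $x\ge1$. Taking $\alpha=\nu=a/(n+1)$ gives $\sigma_G^2\le n\,e^{-a^2/(n+1)}$.

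Thus, if $n\to\infty$ with $\log n=o(b^2)$, the best memoryless variance lies between $p^{7/4+o(1)}$ and $p^{8/5+o(1)}$, while increments give at most $p^{2+o(1)}$. For every fixed $n\ge8$, including the value $n=10$ used in [5], all memoryless potentials lose a positive power of $1/p$ as $a\to\infty$.

### 4.3 Third example

Let $Y_k=\alpha_1Y_{k-1}+\dots+\alpha_dY_{k-d}+\varepsilon_k$, with i.i.d. standard Gaussian $\varepsilon_k$ and $Y_k=0$ for $k\le0$. We consider two cases.

- *The Ornstein–Uhlenbeck process*, sampled with step $\tau$ and rescaled. Here $d=1$, $\alpha_1=e^{-\tau}$ and $n\tau\le t_0$. This is the second example of [5].
- *Integrated random walks.* Here $d\ge1$ is fixed and the $d$-th difference of $Y$ is $\varepsilon$.

Let $\Sigma^2=\operatorname{Var}Y_n$ and $p=\mathbb P(Y_n\ge b\Sigma)$, where $1\le b\le b_0\sqrt n$.

**Theorem 8.** *There are $c,C$, depending only on $b_0$ and on $t_0$ or $d$, with the following properties. If each $G_k$ is a function of the last $d$ values $Y_{k-d+1},\dots,Y_k$, then for all $N\ge2$*
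$$\mathbb E\sqrt{\hat p/p}\le C\exp(-c\,b^2/\log^2N).$$
*There are potentials depending on the last $d+1$ values for which $\operatorname{Var}(\hat p/p)\le Cb^2n/N$ for all $N\ge n$.*

*Proof.* The process $Z_k=(Y_{k-d+1},\dots,Y_k)$ is Markov, and the potentials in the first statement are memoryless for this chain. Write $Y_n=\sum_kc_{n-k}\varepsilon_k$. Then $c_t=e^{-t\tau}$ in the first case and $c_t=\binom{t+d-1}{d-1}$ in the second. In both cases
$$c_t^2\le C\Sigma^2/n\quad(0\le t<n),\qquad c_t^2\ge c\Sigma^2/n\quad(\lfloor n/4\rfloor\le t<n).\tag{18}$$

Let $H_k=(Y_{k-d+1},\dots,Y_{k-1})$, which is constant if $d=1$. We claim that
$$v_k:=\operatorname{Var}(Y_k\mid H_k)\asymp k\qquad(1\le k\le n).\tag{19}$$
This is clear in the first case. In the second, let $P(x)=\binom{x+d-1}{d-1}$, viewed as a polynomial. It vanishes at $-1,\dots,1-d$, so
$$Y_{k-t}=\sum_{x=0}^{k-1}P(x-t)\,\varepsilon_{k-x}\qquad(0\le t<d).$$
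The polynomials $P(\cdot-t)$, $1\le t<d$, form a basis of the polynomials of degree less than $d$ that vanish at $0$. Consequently
$$v_k=\min\Big\{\sum_{x=0}^{k-1}q(x)^2:\ \deg q<d,\ q(0)=1\Big\}\in[1,k].$$
After rescaling, the Riemann sums converge to the positive definite form $\int_0^1q^2$ on a finite-dimensional space. So $v_k/k$ has a positive limit, which proves (19).

Take $\phi_k(Z_k)=\exp(b\,\mathbb E[Y_n\mid Z_k]/\Sigma)$. Then $R_k=\exp(\theta_k\varepsilon_k-\theta_k^2/2)$ with $\theta_k=bc_{n-k}/\Sigma$. Let $m=\lfloor n/2\rfloor$ and $s=b/\sqrt n$. By (18), $\theta_l\asymp s$ for $1\le l\le m$. Under $\tilde{\mathbb P}_{r,z}$ the process $(Y_{r+k})_k$ is Gaussian, with the same covariance as $(Y_k)_k$ under $\mathbb P$.

Let $l=r+k$. Given $H_l$, the states $Z_{l-1}$ and $Z_l$ reduce to the Gaussian pair $(Y_{l-d},Y_l)$. Its squared correlation is $1-1/v_k$, because $\operatorname{Var}(Y_l\mid Z_{l-1})=1$. By Gebelein's theorem [10], the maximal correlation of a Gaussian pair is the absolute value of its correlation. Hence (A) holds with $v_k-1$ in place of $Kk$.

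Next, $\log\phi_l(Z_l)-\theta_lY_l$ is a function of $H_l$. Thus $\mathcal V_l(\phi_l^{i\lambda})=1-\exp(-\lambda^2\theta_l^2v_k)$, and (B) follows from (19).

Finally, $h=e^{-b^2/2}L_n\,g(Y_n/\Sigma-b)$ with $g(x)=e^{-bx}\mathbf 1_{x\ge0}$. By (18), the conditional variance of $Y_n/\Sigma$ given $\mathbf Z_m$ is bounded below, so its conditional density is bounded. It follows that
$$\mathbb E[h\mid\mathbf Z_m]\le Cb^{-1}e^{-b^2/2}L_m\le CpL_m .$$
The first statement now follows from (5) and Theorem 2.

For the second statement take $G_0=1$ and $G_k=R_k$, which is a function of $Y_{k-d},\dots,Y_k$. By (18), $\mathbb ER_k^2\le C$. So (6) and Lemma 1 give $\operatorname{Var}\hat p\le Ce^{-b^2}n/N$. ∎

For $d=2$, the process $Y$ is the position of a body whose velocity is a random walk. Theorem 8 then applies to every potential of the form $\exp(V_k(Y_k)-V_{k-1}(Y_{k-1}))$, whatever the functions $V_k$.

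## 5 Discussion and conclusion

The optimal potentials of [5] show that one step of memory is sufficient for an event that depends on the final state of a Markov chain. We have shown that this step is also necessary for random walks and for the Ornstein–Uhlenbeck process. The advantage of increments observed in [5, 8] is therefore not an effect of the parametric families that were compared.

The results have two practical consequences. First, enlarging a family of memoryless potentials, or learning them from pilot runs, cannot remove the loss, because the bounds are uniform over all such potentials. Second, the increments should be those of a function of the full Markov state. When the output is smoother than the noise, increments of the output alone meet the same obstruction, as Theorem 8 shows.

Theorem 2 concerns the algorithm of Section 2, and the independence of the parents matters. Suppose that a single parent is drawn and receives all $N$ children. For the random walk, all particles then share the value $z_{k-1}$, so $e^{\theta z_k}$ acts as an increment potential and $\operatorname{Var}\Gamma_n=(1+\operatorname{Var}R_1/N)^n-1$. In that scheme the population itself stores the previous state. Our examples also use selections at fixed times. They do not cover splitting at level-crossing times, where the embedded chain need not satisfy (B).

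Several questions remain open. We have not determined the constant in Corollary 6, nor the exact variance exponent between $8/5$ and $7/4$. We have proved a matching upper bound only for random walks with a threshold proportional to $n$. It would also be useful to verify (A) and (B) for nonlinear diffusions.

## References

[1] J. Bérard and J.-B. Gouéré, *Brunet–Derrida behavior of branching-selection particle systems on the line*, Comm. Math. Phys. 298 (2010), 323–342.

[2] E. Brunet and B. Derrida, *Shift in the velocity of a front due to a cutoff*, Phys. Rev. E 56 (1997), 2597–2604.

[3] H. P. Chan and T. L. Lai, *A sequential Monte Carlo approach to computing tail probabilities in stochastic models*, Ann. Appl. Probab. 21 (2011), 2315–2342.

[4] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab. 28 (2018), 1099–1135.

[5] H. Chraibi, A. Dutfoy, T. Galtier and J. Garnier, *Optimal potential functions for the interacting particle system method*, Monte Carlo Methods Appl. 27 (2021); arXiv:1811.10450.

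[6] T. Dean and P. Dupuis, *Splitting for rare event simulation: a large deviation approach to design and analysis*, Stochastic Process. Appl. 119 (2009), 562–587.

[7] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer, New York, 2004.

[8] P. Del Moral and J. Garnier, *Genealogical particle analysis of rare events*, Ann. Appl. Probab. 15 (2005), 2496–2534.

[9] A. Dembo, A. Kagan and L. A. Shepp, *Remarks on the maximum correlation coefficient*, Bernoulli 7 (2001), 343–350.

[10] H. Gebelein, *Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung*, Z. Angew. Math. Mech. 21 (1941), 364–379.

[11] P. Glasserman, P. Heidelberger, P. Shahabuddin and T. Zajic, *A large deviations perspective on the efficiency of multilevel splitting*, IEEE Trans. Automat. Control 43 (1998), 1666–1679.

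[12] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy, *Reject, resample, repeat: understanding parallel reasoning in language model inference*, arXiv:2603.07887 (2026).

[13] J. Wouters and F. Bouchet, *Rare event computation in deterministic chaotic systems using genealogical particle analysis*, J. Phys. A 49 (2016), 374002.
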